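# Local Search Suffices for Cross-Validation Metric Learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cross-validation metric learning fits a multiple-index model by minimizing the leave-one-out error of a kernel smoother over a Mahalanobis metric. The criterion is nonconvex. Its theory concerns a global minimizer, whereas software returns a stationary point. We prove that the critical values of the sample criterion have a gap. With probability tending to one, every stationary point has an excess loss that either exceeds a fixed constant or is of the optimal order $n^{-4/(r+4)}$, where $r$ is the unknown structural dimension. Every stationary point of the second kind has exactly $r$ diverging eigenvalues. These give bandwidths of the optimal order, and their eigenvectors estimate the central mean subspace. Hence ordinary gradient descent from an isotropic metric recovers the dimension, the subspace and the regression function in one run, without a penalty or a rank constraint. A coordinate method does so in $O(\log n)$ rounds. The design need not be Gaussian, elliptical or log-concave. By contrast, fixing the rank at its true value can trap gradient flow with probability arbitrarily close to one.

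*Key words and phrases:* Bandwidth matrix, central mean subspace, multiple-index model, nonconvex optimization.

## 1. Introduction

A kernel smoother depends on the distance by which it compares inputs. A natural way to learn that distance is to write it as $\|A^\top(x-x')\|$ and to run gradient descent on the leave-one-out error as a function of $A$. Goldberger et al. (2005) did this for classification, and Weinberger and Tesauro (2007) for regression.

Dai, Chen, Li and Lin (2022) gave the learned metric $M=AA^\top$ a statistical meaning. They considered the multiple-index model
$$Y=f(X)+\epsilon,\qquad f(x)=g(L_0^\top x),\qquad E(\epsilon\mid X)=0, \tag{1.1}$$
where $L_0\in\mathbb R^{p\times r}$ has orthonormal columns that span the central mean subspace (CMS) $\mathcal S$ of Cook and Li (2002). In their cross-validation metric learning (CVML) method, the eigenvectors of $M$ estimate $\mathcal S$ and the eigenvalues supply the bandwidths. Their rates are for the global minimizer at the known rank $r$, while their estimator is computed by a local method. Nothing in that theory connects the two.

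The same gap runs through the related literature. Härdle and Marron (1985), Härdle, Hall and Ichimura (1993) and Hall, Li and Racine (2007) study global minimizers of cross-validation criteria. Conn and Li (2019) show that the global $K$-fold minimizer over a bounded set of positive semi-definite matrices predicts at a rate governed by $r$. They compute local minimizers and leave global optimization for further research. Moriyama (2026) studies kernel estimators with large bandwidth matrices in multiple-index models. Local minima of cross-validation are a known difficulty even for one bandwidth (Hall and Marron, 1991).

Algorithmic guarantees exist for other procedures. The methods of Hristache et al. (2001), Xia (2007) and Dalalyan, Juditsky and Spokoiny (2008) follow a prescribed schedule of bandwidths. For small $r$ they estimate $\mathcal S$ at or near the root-$n$ rate. Bietti, Bruna and Pillaud-Vivien (2023) analyze a population gradient flow under a Gaussian design. For kernel ridge regression, Chen et al. (2023) study low-rank minimizers over the metric, and Zhu et al. (2026) recover the subspace from the gradients of the fitted function. To our knowledge, no earlier result describes the stationary points of the sample leave-one-out criterion over matrices.

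In this paper, we show that every stationary point of the CVML criterion below a fixed level has the properties that were sought for the global minimizer. It also selects the dimension. The level does not shrink with $n$, so any consistent isotropic bandwidth is a valid start. Such a start carries no information about $\mathcal S$ or $r$. It is available only when the rank is left free, and we show by example that the correct rank constraint can make descent fail.

Section 2 presents the results on stationary points and algorithms. Section 3 gives the example, and Section 4 discusses the scope. The assumptions are collected in the Appendix. All proofs are in the Supplementary Material that follows it.

## 2. The landscape of the cross-validation criterion

Let $(X_i,Y_i)$, $i\le n$, be independent copies from (1.1), with $p$ fixed and $1\le r\le p$. Let $\rho$ be the density of $X$. For a positive semi-definite $M$, put $K_M(z)=\exp(-z^\top Mz/2)$ and
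$$W_{ij}=\frac{K_M(X_j-X_i)}{\sum_{l\ne i}K_M(X_l-X_i)}\quad(j\neq i),\qquad W_{ii}=0 .$$
With a weight function $w$, the CVML criterion and its excess over the noise level are
$$\mathrm{CM}_n(M)=\frac1n\sum_{i=1}^n w(X_i)\Big(Y_i-\sum_jW_{ij}Y_j\Big)^2,\qquad \mathcal E_n(M)=\mathrm{CM}_n(M)-\frac1n\sum_{i=1}^nw(X_i)\epsilon_i^2 .$$
The two differ by a term that does not involve $M$. We write $\hat f_M$ for the Nadaraya–Watson estimator with kernel $K_M$ based on all $n$ observations.

### 2.1. Stationary points

Let $P=L_0L_0^\top$ and $P^\perp=I-P$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Define
$$H=(I+M)^{-1},\qquad \beta=\|PH\|,\qquad k=n(\det H)^{1/2},\qquad R=\beta^2+\frac1k,\qquad a_n=n^{-2/(r+4)} .$$
The matrix $H$ is a squared bandwidth matrix capped at one. The number $\beta$ measures the bias, and $k$ is the effective number of neighbors.

**Theorem 1** (Size of the criterion). *Suppose that conditions (C1)–(C4) in the Appendix hold. There are $c,C>0$ such that, with probability tending to one, for all $M\succeq0$,*
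$$\mathcal E_n(M)\ge c\min\{R(M),1\},\qquad\text{and}\qquad \mathcal E_n(M)\le CR(M)\ \text{ if } R(M)\le c .$$

Let $\mu_1\ge\dots\ge\mu_p$ be the eigenvalues of $M$, with orthonormal eigenvectors $u_1,\dots,u_p$, and put $\mu_{p+1}=0$. Define
$$\mathcal O_n(C_0)=\{M\succeq0:\mathcal E_n(M)\le C_0a_n^2\}.$$

**Corollary 1** (Recovery). *Under (C1)–(C4), for each $C_0$ there is $C$ such that, with probability tending to one, every $M\in\mathcal O_n(C_0)$ has the following properties.*

1. *The bandwidths $\mu_i^{-1/2}$, $i\le r$, lie between $C^{-1}n^{-1/(r+4)}$ and $Cn^{-1/(r+4)}$, and $\mu_i\le C$ for $i>r$.*
2. *The ratio $(1+\mu_i)/(1+\mu_{i+1})$, $1\le i\le p$, is largest at $i=r$.*
3. *With $L_1=(u_1,\dots,u_r)$, we have $\|L_0^\top(I-L_1L_1^\top)\|_F\le Cn^{-2/(r+4)}$.*
4. $\int(\hat f_M-f)^2w\rho\,dx\le Cn^{-4/(r+4)}$.

The rate in part 4 is the optimal one for twice differentiable links when $\mathcal S$ is known (Stone, 1982). The main theorem shows that no global search is needed to reach $\mathcal O_n$.

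**Theorem 2** (No spurious stationary points below a fixed level). *Under (C1)–(C4), there are $c_0,C_0>0$ and a sequence $\varepsilon_n\to0$ such that, with probability tending to one, the following holds for all $d\le p$ and $A\in\mathbb R^{p\times d}$:*
$$C_0\,n^{-4/(r+4)}<\mathcal E_n(AA^\top)\le c_0\quad\Longrightarrow\quad\|\nabla_A\mathrm{CM}_n(AA^\top)\|_F\ge n^{-5}. \tag{2.1}$$
*In particular, if $A$ is stationary and $M=AA^\top$ satisfies $\mathcal E_n(M)\le c_0$, then $M\in\mathcal O_n(C_0)$. Every such $M$ also satisfies*
$$\mathcal E_n(M)\le(1+\varepsilon_n)\inf\{\mathcal E_n(M'):M'\succeq0,\ P^\perp M'P^\perp=P^\perp MP^\perp\}. \tag{2.2}$$

**Remark 1.** Only first-order stationarity is required, so saddle points in the range (2.1) are excluded too. Some restriction on the level is necessary, because $A=0$ is always stationary. When $r=p$, the constraint in (2.2) is void. Every stationary bandwidth matrix below level $c_0$ then has asymptotically the same excess loss as a global minimizer.

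**Remark 2.** The mechanism is visible in the variable $H$, which ranges over a bounded convex set. The squared bias vanishes exactly on the face $\{PH=0\}$ of its closure, and grows quadratically away from that face. The variance is a smooth positive multiple of $n^{-1}(\det H)^{-1/2}$, and acts like the barrier of an interior-point method. The bias pulls $H$ toward the face, while the barrier inflates it along the face. The difficulty is that the gradient of the sample criterion is very noisy under rotations of a thin kernel. We show that whenever this noise matters, thickening the kernel gains more than the noise can cost.

### 2.2. Recovering the CMS and its dimension by descent

Start from
$$M^{(0)}=t_nI_p,\qquad t_n\to\infty,\qquad t_n^{p/2}/n\to0. \tag{2.3}$$
The usual choice $t_n=n^{2/(p+4)}$ qualifies. By gradient descent we mean the iteration $A\leftarrow A-s\nabla_A$ on $\mathbb R^{p\times p}$ from $A=t_n^{1/2}I_p$. Here $s$ is the largest of $1,\frac12,\frac14,\dots$ that lowers $\mathrm{CM}_n(AA^\top)$ by at least $s\|\nabla_A\|_F^2/2$. The following method is better adapted to the geometry. Each of its moves rescales one axis of the kernel or tilts it toward another.

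**Algorithm 1:** Coordinate descent on the metric

**Data:** $(X_i,Y_i)_{i\le n}$ and $M=M^{(0)}$. **Result:** $M$.

1. Compute eigenvectors $u_1,\dots,u_p$ of $M$, in decreasing order of eigenvalue.
2. For $i\le j$ and $t\in\{0\}\cup\{\pm2^{-l}:1\le l\le3\log_2n\}$, evaluate $\mathrm{CM}_n$ at $(I+tu_ju_i^\top)M(I+tu_iu_j^\top)$.
3. Replace $M$ by the best candidate, and repeat.

**Theorem 3** (Convergence of descent). *Under (C1)–(C4) and (2.3), there are $C_0,C$ such that the following hold with probability tending to one.*

1. *Gradient descent enters $\mathcal O_n(C_0)$ within $n^{14}$ steps, and gradient flow by time $n^{10}$. Both stay there. Any stationary point found by any method that does not increase the criterion also lies there.*
2. *Algorithm 1 enters $\mathcal O_n(C_0)$ within $C\log n$ rounds, and stays there.*

**Remark 3.** Thus $O(\log^2n)$ evaluations of the criterion yield all the conclusions of Corollary 1. The dimension is read from the eigenvalues, with no threshold and no refitting at successive ranks. The exponents in part 1 are crude, but they do not depend on $p$.

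## 3. An example: the true rank can be a trap

One might expect that imposing the correct rank can only help. For local search this is false.

**Proposition 1.** *For each $\alpha\in(0,1)$ there are $c>0$ and a model satisfying (C1)–(C4), with $p=2$ and $r=1$, that has the following property. Let $A^{(0)}=t_n^{1/2}(\cos\theta,\sin\theta)^\top$, with $t_n$ as in (2.3) and $\theta$ uniform and independent of the data. For all large $n$, with probability at least $1-\alpha$, every continuous path in $\mathbb R^{2\times1}$ from $A^{(0)}$ along which the criterion does not increase keeps an angle of at least $c$ with $\mathcal S$.*

In the same model, gradient flow on $\mathbb R^{2\times2}$ succeeds with probability tending to one, by Theorem 3. The benefit of surplus columns is familiar from factorized semidefinite programming (Burer and Monteiro, 2003). Here, however, the criterion is nonconvex even as a function of $M$.

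## 4. Discussion

These results transfer the guarantees of CVML from an ideal minimizer to the output of the algorithms in use. They suggest starting at full rank with a small bandwidth and letting the criterion reduce the dimension.

The results are asymptotic in $n$ for fixed $p$, and the constants depend on the distribution. We treat the Gaussian kernel, which is the one implemented by Dai et al. (2022). The subspace rate in Corollary 1 matches their rate for the global minimizer at known rank, and we do not claim a root-$n$ rate. The bounded block $P^\perp MP^\perp$ is not shown to vanish or to be unique. It affects only the constants.

## Appendix: Assumptions and remarks

(C1) [*Design.*] The density $\rho$ belongs to $C^3(\mathbb R^p)$. It and its derivatives up to order three are bounded by $Ce^{-c\|x\|^2}$ for some $c,C>0$.

(C2) [*Link and identifiability.*] The link $g$ belongs to $C^2(\mathbb R^r)$, and its second derivatives grow at most polynomially. The gradients $\{\nabla f(x):\rho(x)>0\}$ span $\mathcal S$.

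(C3) [*Errors.*] For every $s$, $\sup_xE(|\epsilon|^s\mid X=x)<\infty$. The function $\sigma^2(x)=E(\epsilon^2\mid X=x)$ is at least $\sigma_0^2>0$ and has bounded continuous derivatives up to order two.

(C4) [*Weight.*] The weight $w\in C^2(\mathbb R^p)$ is positive where $\rho$ is positive. For every $s>0$, $w$ and its derivatives up to order two are bounded by $C_s\rho^s$.

Condition (C1) permits multimodal designs and nonlinear dependence between relevant and irrelevant predictors. It excludes densities with jumps. If $\rho(x)\ge ce^{-C\|x\|^2}$, as for finite Gaussian mixtures, then (C4) holds for $w(x)=\exp(-\|x/t_0\|^4)$ with any $t_0>0$. For any design in (C1), $w=e^{-1/\rho}$ is admissible.

Thus (C4) replaces the hard trimming of Dai et al. (2022) by soft trimming. In return, we need not assume that the leading bias is nonzero. Lemma 2 proves this for all metrics at once.

## Supplementary Material

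### S1. The population criterion

Replacing $X$ by $aX$ and $M$ by $M/a^2$, with $0<a<1$, leaves the criterion and Algorithm 1 unchanged. It multiplies the gradient by a constant, which the slack in the proof of (2.1) absorbs. It changes $R$ by a bounded factor, since $(I+M/a^2)^{-1}$ equals $H$ times a symmetric matrix with eigenvalues in $[a^2,1]$. We may therefore take the bound in (C1) to be $Ce^{-5\|x\|^2}$.

We regard all quantities as functions of $H\in\mathcal H=\{0\preceq H\preceq I\}$. The eigenvalues of $H$ are $\lambda_i=1/(1+\mu_i)$, in increasing order. For symmetric $D$, let $\partial_D$ be the derivative in $H$ along $D$, extended to the boundary of $\mathcal H$ by continuity. Put
$$|D|_H=\|H^{-1/2}DH^{-1/2}\|\ge\|D\|.$$
The symbol $\Xi$ denotes a function of the form $C\rho(x)^{-C}$, whose constants may change between occurrences. By (C4), $w^a\Xi$ is bounded for every $a>0$. The norm of $L^2(w\rho)$ is $\|\cdot\|_w$.

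The Courant–Fischer theorem gives $\lambda_r\le\beta$. Hence
$$R\ge\beta^2+n^{-1}\beta^{-r/2}\ge a_n^2\ge n^{-4/5}. \tag{S.1}$$

Let $Z\sim N(0,H)$. If $\psi$ has bounded continuous derivatives up to order two, the heat equation shows that $E\psi(Z)$ is continuously differentiable on $\mathcal H$, with
$$\partial_DE\psi(Z)=\tfrac12E\operatorname{tr}\{D\nabla^2\psi(Z)\}. \tag{S.2}$$
For $\rho(x)>0$, define
$$\rho_x(z)=\rho(x+z)e^{\|z\|^2/2},\qquad q=E\rho_x(Z),\qquad \Gamma=E[\{f(x+Z)-f(x)\}\rho_x(Z)],\qquad b=\Gamma/q .$$
The $N(0,H)$ density $\phi_H$ satisfies $\phi_H(z)e^{\|z\|^2/2}\propto K_M(z)$. So $f_H=f+b$ is the population smoother, and $b$ is its bias. With $Z'=Z/\sqrt2$, put
$$v(H)=(4\pi)^{-p/2}\int\frac{w\rho}{q^2}\,E\Big[\big\{\sigma^2(x+Z')+(f(x+Z')-f_H(x))^2\big\}\rho(x+Z')e^{\|Z'\|^2}\Big]dx .$$
The population criterion is $\Phi=\|b\|_w^2+V$, where $V=v/k$.

**Lemma 1.** *On $\mathcal H$, the map $H\mapsto b\in L^2(w\rho)$ is continuously differentiable, and $v$ is continuously differentiable and positive. Moreover,*
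$$|b|\le\Xi\beta,\qquad|\partial_Db|\le\Xi(\|PD\|+\beta\|D\|). \tag{S.3}$$
*There is a nondecreasing $\varpi$ with $\varpi(0+)=0$ such that, for $H,H+D\in\mathcal H$,*
$$\|b(H+D)-b(H)-\partial_Db(H)\|_w\le\varpi(\|D\|)\|PD\|+C\beta\|D\|. \tag{S.4}$$

*Proof.* We have $\|z\|^2/2\le\|x+z\|^2+\|x\|^2$. So $\rho_x$ and its derivatives up to order three, multiplied by any polynomial in $(x,z)$, are bounded by $Ce^{2\|x\|^2}\le\Xi$. The bound $\Xi$ also holds with $e^{\|z\|^2}$ in place of $e^{\|z\|^2/2}$.

Since $\rho$ is Lipschitz, $\rho(x+z)\ge\rho(x)/2$ for $\|z\|\le c\rho(x)$. As $H\preceq I$, it follows that $q\ge c\rho(x)^{p+1}$. The expectation in $v$ has a lower bound of the same form. Differentiability and positivity now follow from (S.2) and dominated convergence, and $|\partial_Dq|+|\partial_Db|\le\Xi\|D\|$.

Let $\psi$ be $\rho_x$ or one of its second derivatives. Taylor's formula and Gaussian integration by parts give
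$$E[\{f(x+Z)-f(x)\}\psi(Z)]=\nabla f(x)^\top PH\,E\nabla\psi(Z)+O(\Xi E\|PZ\|^2)=O(\Xi\beta).$$
The choice $\psi=\rho_x$ bounds $b$. Next let $D^\perp=P^\perp DP^\perp$. When (S.2) is applied to $\partial_{D^\perp}\Gamma$, no derivative falls on $f$. The display therefore gives $|\partial_{D^\perp}b|\le\Xi\beta\|D\|$. Since $\|D-D^\perp\|\le2\|PD\|$, (S.3) follows.

For (S.4), integrate $\partial_Db$ along the segment. Use uniform continuity of the derivative for the part $D-D^\perp$, and (S.3) for the part $D^\perp$. ∎

Put $\Delta=H-P^\perp HP^\perp$. Then $P\Delta=PH$, $\|\Delta\|\le2\beta$ and $b(H-\Delta)=0$. Lemma 1 gives
$$\|b-\partial_\Delta b\|_w=o(\beta)\quad\text{uniformly as }\beta\to0, \tag{S.5}$$
$$\partial_D\Phi=2\langle b,\partial_Db\rangle_w-\tfrac12V\operatorname{tr}(H^{-1}D)+O(V\|D\|). \tag{S.6}$$

The next lemma says that no metric cancels the bias. It uses the reversibility of kernel smoothing, which is familiar from diffusion maps (Coifman and Lafon, 2006).

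**Lemma 2.** *There is $c>0$ such that $\|b\|_w\ge c\beta$ on $\mathcal H$. Hence $\Phi\asymp R$.*

*Proof.* The substitution $(x,Z)\mapsto(x+Z,-Z)$ gives
$$\int\rho f\,\Gamma\,dx=-\frac12\int\rho(x)E[\{f(x+Z)-f(x)\}^2\rho_x(Z)]\,dx. \tag{S.7}$$
Suppose that $\|b(H_l)\|_w/\beta_l\to0$ along a sequence with $\beta_l>0$. We may assume that $H_l\to H_*$. From now on, $Z\sim N(0,H_*)$.

We have $b(H_*)=0$, so $\Gamma(x;H_*)=0$ wherever $\rho(x)>0$. By (S.7) and continuity, $f(x+z)=f(x)$ for such $x$ and all small $z$ in the range of $H_*$. Thus $H_*\nabla f(x)=0$, and (C2) gives $PH_*=0$. In particular, $\beta_l\to0$ and $Z\in\mathcal S^\perp$.

Pass to a subsequence along which $\Delta_l/\beta_l\to\Delta_*$. Then $\|P\Delta_*\|=1$ and $P\Delta_*P\succeq0$. By (S.5), $\partial_{\Delta_*}\Gamma(x;H_*)=0$ wherever $\rho(x)>0$. Differentiating (S.7) by means of (S.2) yields
$$\int\rho\,q\,\nabla f^\top\Delta_*\nabla f\,dx=0 .$$
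Therefore $P\Delta_*P=0$, and the equation $\partial_{\Delta_*}\Gamma=0$ reduces to
$$E\{a^\top\nabla\rho_x(Z)\}=0,\qquad a=\Delta_*\nabla f(x)\in\mathcal S^\perp. \tag{S.8}$$

By (C2), $a\ne0$ at some $x_0$ with $\rho(x_0)>0$. The vector $a$ is constant on the fiber $F=x_0+\mathcal S^\perp$. For $a'\in\mathcal S^\perp$, multiply (S.8) by $\rho(x)a'^\top x$ and integrate over $F$. We obtain $E\{a^\top\nabla\Theta(Z)\}=0$, where for $z\in\mathcal S^\perp$ we set
$$\Theta(z)=\int_F\rho(x)\rho_x(z)\,a'^\top x\,dx,\qquad\Psi(z)=\int_F\rho(x)\rho_x(z)\,dx .$$
The function $\Psi$ is nonnegative, and is positive near zero. A translation gives $\Theta(-z)-\Theta(z)=(a'^\top z)\Psi(z)$. Since $Z$ is symmetric,
$$E\big[a^\top\nabla\{(a'^\top z)\Psi(z)\}\big|_{z=Z}\big]=0\qquad\text{for all }a'\in\mathcal S^\perp .$$

If $a$ is not in the range of $H_*$, let $a'$ be its projection on the null space of $H_*$. The left side is then $\|a'\|^2E\Psi(Z)>0$. Otherwise, write $a=H_*a'$ with $a'$ in the range of $H_*$. Integration by parts turns the left side into $E\{(a'^\top Z)^2\Psi(Z)\}>0$. Both cases are contradictions. ∎

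### S2. A steep coordinate

For $i\le j$, put $E_{ij}=u_iu_j^\top+u_ju_i^\top$. Let $d_{ii}=\lambda_i$, and let $d_{ij}=\min(\lambda_j,\beta)$ for $i<j$.

**Lemma 3.** *There is $c_1>0$ with the following property. For each $\varepsilon\in(0,1/2)$ there are $\delta,C_2>0$ such that, whenever $C_2a_n^2\le R\le\delta$, some $i\le j$ satisfy*
$$\lambda_i\le\varepsilon,\qquad d_{ij}\,|\partial_{E_{ij}}\Phi|\ge c_1R .$$

*Proof.* Write $D_{ij}=u_i^\top Du_j$ for $i\le j$. It suffices to find a symmetric $D$ with $|D_{ij}|\le d_{ij}$, with $D_{ij}=0$ when $\lambda_i>\varepsilon$, and with $|\partial_D\Phi|\ge cR$. Here $c$ must not depend on $\varepsilon$. Let $C_1$ be a large constant.

*Case 1: $\beta^2\ge C_1/k$.* For $\tau\ge1$, let $\Pi$ project on the $u_i$ with $\lambda_i\le\tau\beta$, and put $\Pi'=I-\Pi$. Then $\|P\Pi'\|=\|PHH^{-1}\Pi'\|\le1/\tau$. Take
$$D=H\Pi+\Pi PH\Pi'+\Pi'HP\Pi .$$
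Its nonzero entries are $D_{ii}=\lambda_i$ and $D_{ij}=u_i^\top PHu_j$, where $\lambda_i\le\tau\beta<\lambda_j$. They satisfy the requirements when $\delta$ is small. Also $\|D\|\le(\tau+2)\beta$, and
$$P(D-\Delta)=P\Pi'HP\Pi-P\Pi'PH\Pi'$$
has norm at most $2\beta/\tau$. By (S.3) and (S.5),
$$\|\partial_Db-b\|_w\le C\beta/\tau+C\tau\beta^2+o(\beta).$$
Fix $\tau$ large and then $\delta$ small. Lemma 2 gives $2\langle b,\partial_Db\rangle_w\ge c\beta^2$. Since $\operatorname{tr}(H^{-1}D)=\operatorname{rank}\Pi\le p$, (S.6) gives $\partial_D\Phi\ge c\beta^2-C/k$. This is at least a constant times $R$ once $C_1$ is fixed large enough.

*Case 2: $\beta^2<C_1/k$.* Now $k\le(1+C_1)/R$, so $V\ge cR$. Since $\det H=k^2/n^2$,
$$\prod_{i\le r}\frac{\lambda_i}{\sqrt R}\prod_{i>r}\lambda_i\le(1+C_1)^2(a_n^2/R)^{(r+4)/2}.$$
Given $\varepsilon'\le\varepsilon$, a large $C_2$ forces one of two alternatives: $\lambda_1\le\varepsilon'\sqrt R$, or $r<p$ and $\lambda_{r+1}\le\varepsilon'$.

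In the first, take $D=\lambda_1u_1u_1^\top$. In the second, choose a unit vector $u\in\mathcal S^\perp\cap\operatorname{span}(u_1,\dots,u_{r+1})$. Take $D=\gamma uu^\top$, where $\gamma=1/(u^\top H^{-1}u)\le\lambda_{r+1}$. In both alternatives,
$$0\preceq D\preceq H,\qquad\operatorname{tr}(H^{-1}D)=1,\qquad\|D\|\le\varepsilon',\qquad\|PD\|\le\varepsilon'\sqrt R .$$
By (S.3) and (S.6), $\partial_D\Phi=-V/2+O(\varepsilon'R)\le-cR$ for small $\varepsilon'$.

The bound $D\preceq H$ gives $|D_{ij}|\le\lambda_j$. It remains to check that $|D_{ij}|\le\beta$ for $i<j\le r+1$ in the second alternative. Let $\Pi_r$ project on $u_1,\dots,u_r$. Since $P$ and $\Pi_r$ have equal rank,
$$\|\Pi_rP^\perp\|=\|P(I-\Pi_r)\|\le\beta/\lambda_{r+1}. \tag{S.9}$$
Hence $|D_{ij}|\le\gamma|u_i^\top u|\le\beta$. ∎

### S3. Uniform approximation of the criterion and its gradient

In this section $k\ge1$, so $\|H^{-1}\|\le n^2$. A dot denotes $\partial_D$, and $N=|D|_H$.

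Fix $x$ with $\rho(x)>0$ and a sample of size $m\in\{n-2,n-1,n\}$. Let $\hat f(x)=\sum_jW_jY_j$ be the Nadaraya–Watson estimate. Put $z_j=X_j-x$, $G_j=z_j^\top H^{-1}z_j$, and
$$\ell_j=\frac{\phi_H(z_j)e^{\|z_j\|^2/2}}{q},\qquad T=\frac1m\sum_j\ell_j,\qquad U=\frac1m\sum_j\ell_j\{Y_j-f_H(x)\}.$$
Then $W_j=\ell_j/(mT)$, and $\zeta:=\hat f(x)-f_H(x)=U/T$.

**Lemma 4.** *For every $s\ge2$, $E\sum_jW_jG_j^s\le\Xi$. The $L^s$ norms of $T-1$, $U$ and $\zeta$ are at most $\Xi k^{-1/2}$. Those of $\dot T$, $\dot U$ and $\dot\zeta$ are at most $\Xi Nk^{-1/2}$.*

*Proof.* For $t\ge1$, consider the box centered at zero with half-sides $\min\{c\rho(x),(t\lambda_i/p)^{1/2}\}$ along the $u_i$. It shows that
$$\pi(t):=\Pr(z_1^\top Mz_1\le t)\ge\Xi^{-1}\prod_i\min(1,\sqrt{t\lambda_i})\ge\Xi^{-1}\min(1,\sqrt t\,k/n).$$
Given $X_1$, take $t=1+z_1^\top Mz_1/2$, and let $\nu$ count the $j\ge2$ with $z_j^\top Mz_j\le t$. Then
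$$W_1\le1\{\nu=0\}+2e^{1-t/2}/(1+\nu).$$
The binomial variable $\nu$ satisfies $E(1+\nu)^{-1}\le\{m\pi(t)\}^{-1}$. It also satisfies $\Pr(\nu=0)\le C_a\{m\pi(t)\}^{-2a}$ for every $a\ge1$. Thus
$$E(W_1\mid X_1)\le\Xi\{k^{-1}(1+z_1^\top Mz_1)^{-a}+n^{-2a}\}.$$
We also have $\rho(x+z)\le\Xi(1+\|z\|^2)^{-a}$ and $G_1\le n^2\|z_1\|^2$. For large $a$, therefore,
$$E\sum_jW_jG_j^s\le\Xi\,\frac nk\int(1+z^\top H^{-1}z)^{s-a}dz+\Xi n^{1+2s-2a}\le\Xi .$$
Next,
$$|\dot W_j|\le NW_j\Big(G_j+\sum_lW_lG_l\Big), \tag{S.10}$$
and $\|z_j\|^2\le G_j$. Jensen's inequality now gives the crude bounds $\|\zeta\|_s\le\Xi$ and $\|\dot\zeta\|_s\le\Xi N$.

We have $\ell_j\le\Xi n/k$ and $|\dot\ell_j|\le N\ell_j(G_j+\Xi)$. Also $E\{\ell_1\psi(z_1)\}=E\{\rho_x(Z)\psi(Z)\}/q$ for any $\psi\ge0$, and $Z^\top H^{-1}Z\sim\chi^2_p$. So the summands of $T-1$, $U$, $\dot T/N$ and $\dot U/N$ have $s$th absolute moments at most $\Xi(n/k)^{s-1}$. These summands are centered, and Rosenthal's (1970) inequality gives the four bounds. In particular, $\Pr(T<1/2)\le\Xi k^{-s}$ for every $s$.

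On $\{T\ge1/2\}$, we have $|\zeta|\le2|U|$ and $|\dot\zeta|\le2|\dot U|+2|\zeta\dot T|$. On the complement, use the crude bounds and the Cauchy–Schwarz inequality. ∎

We need two elementary bounds. The first is a version of the cone argument of Stone (1977): for all $M$, all designs and all $j$,
$$\sum_iW_{ij}\le C\log n. \tag{S.11}$$
To see this, map the points by $M^{1/2}$. Cover $\mathbb R^p$ by a fixed number of cones of angular diameter $60^\circ$ with apex at the image of $X_j$. Order the other points in each cone by distance from the apex. If $X_i$ is the $l$th, then the earlier ones are no farther from it than $X_j$ is. Hence $W_{ij}\le1/l$, and (S.11) follows.

The second bound is
$$\sup_{y\in\mathbb R^p,\,H\in\mathcal H}E\exp(\|Z\|^2/2-\|y+Z\|^2)<\infty. \tag{S.12}$$
The expectation factorizes in the eigenbasis. A factor with $\lambda\le1/2$ is at most $(1-\lambda)^{-1/2}$. For $\lambda>1/2$, the function $\phi_\lambda(z)e^{z^2/2}$ is bounded by one, so the factor is at most $\sqrt\pi$.

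Call $D$ *tame* at $H$ if either $\|D\|\le\sqrt R$, or both $|D|_H\le1$ and $\|PD\|\le\sqrt R$. For tame $D$, (S.3) gives $|\dot b|\le\Xi\sqrt R$.

**Lemma 5.** *With probability tending to one, for all $H$ with $k\ge1$ and all tame $D$,*
$$|\mathcal E_n-\Phi|\le C(k^{-1/2}+n^{-1/100})R,$$
$$|\partial_D\mathcal E_n-\partial_D\Phi|\le C(\sqrt R+n^{-1/100})(R+|D|_H/k).$$

*Proof. Step 1: expectations.* We have $E\mathcal E_n=\int w\rho\,E(b+\zeta)^2dx$, with $m=n-1$. The identity $\zeta=U-(T-1)\zeta$ and Lemma 4 give
$$|E\zeta|\le\Xi/k,\qquad|E\zeta^2-EU^2|\le\Xi k^{-3/2}.$$
The derivatives obey the same bounds multiplied by $N$. Since $\phi_H^2=(4\pi)^{-p/2}(\det H)^{-1/2}\phi_{H/2}$, we have $\int w\rho\,EU^2dx=Vn/(n-1)$. Hence
$$|E\mathcal E_n-\Phi|\le C\sqrt R/k,\qquad|E\dot{\mathcal E}_n-\dot\Phi|\le C\sqrt R\,(1+N)/k .$$
These errors are within the stated bounds.

*Step 2: the effect of one observation.* Write $\xi\prec a$ if $\|\xi\|_s\le C_{s,\eta}n^\eta a$ for all $s\ge2$ and $\eta>0$, uniformly in $H$, $D$ and the indices. This relation is preserved by products and by maxima over polynomially many indices.

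Let $\hat f_i$ be the estimate at $X_i$ without observation $i$, and $\hat f_{ij}$ the estimate without $i$ and $j$. Let $\zeta_i$ and $\zeta_{ij}$ be their deviations from $f_H(X_i)$. Let $w_i,b_i,T_i,\ell_{ij},G_{ij}$ be the earlier quantities at $x=X_i$, computed without observation $i$. Put
$$e_i=b_i+\zeta_i,\qquad\omega_{ij}=W_{ij}+n^{-2},\qquad\delta_{ij}=\hat f_i-\hat f_{ij}=W_{ij}(Y_j-\hat f_{ij}).$$

In the next bounds, each quantity with first index $i$ is understood to be multiplied by an arbitrarily small fixed power of $w_i$, which absorbs $\Xi(X_i)$. Every term below carries a factor $w_i$ that can be shared in this way. Lemma 4 gives
$$\omega_{ij}\prec1/k,\qquad\dot W_{ij}/\omega_{ij}\prec N,\qquad\delta_{ij}/\omega_{ij}\prec1,\qquad\dot\delta_{ij}/\omega_{ij}\prec N .$$
For the first, use $W_{ij}\le2\ell_{ij}/m+1\{T_i<1/2\}$. For the second, use (S.10) and $W_{ij}G_{ij}/\omega_{ij}\le(n^2\sum_lW_{il}G_{il}^s)^{1/s}$ with $s$ large. The other two follow. By (S.11), $\sum_i\omega_{ij}\le C\log n$.

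Let $S=n\mathcal E_n=\sum_iw_i(e_i^2-2\epsilon_ie_i)$, and let $S^j$ be the same sum computed without observation $j$. Then
$$S-S^j=w_j(e_j^2-2\epsilon_je_j)+\sum_{i\ne j}w_i\delta_{ij}(\zeta_i+\zeta_{ij})-2\sum_{i\ne j}w_i\epsilon_i\delta_{ij}+2\sum_{i\ne j}w_ib_i\delta_{ij}.$$
The first term is $\prec\sqrt R$, and its derivative is $\prec\sqrt R+Nk^{-1/2}$. The second is $\prec k^{-1/2}$, and its derivative is $\prec Nk^{-1/2}$.

In the third term, write $\delta_{ij}=W_{ij}\{Y_j-f_H(X_i)\}-W_{ij}\zeta_{ij}$. The part with $\zeta_{ij}$ is bounded like the second term. Given the design and $\epsilon_j$, the other part is a sum of independent centered variables. Its squared coefficients sum to $\prec1/k$, and those of its derivative to $\prec N^2/k$. So the third term obeys the same bounds as the second.

The fourth term is $\prec\beta$. In its derivative, $\sum_iw_i\dot b_i\delta_{ij}\prec\sqrt R$. There remains
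$$J=\sum_{i\ne j}w_ib_i\dot\delta_{ij}.$$
Clearly $J\prec\beta N$, which suffices if $N\le1$. For the other tame directions we show that
$$J\prec\|D\|+Nk^{-1/2}. \tag{S.13}$$

*Step 3: proof of (S.13).* Put $\delta^\circ_{ij}=\ell_{ij}\{Y_j-f_H(X_i)\}/(n-1)$. Then
$$\delta_{ij}-\delta_{ij}^\circ=W_{ij}\big[(1-T_i)\{Y_j-f_H(X_i)\}-\zeta_{ij}\big].$$
So replacing $\delta_{ij}$ by $\delta_{ij}^\circ$ changes $J$ by $\prec Nk^{-1/2}$. Given $(X_j,Y_j)$, the new summands are independent, and their squares sum to $\prec N^2/k$. By symmetrization and Khintchine's inequality, their sum differs from its conditional mean by $\prec Nk^{-1/2}$. That mean is
$$\partial_DE_Z\{\psi_H(X_j+Z)e^{\|Z\|^2/2}\},\qquad\psi_H=w\rho b\,(Y_j-f_H)/q,$$
where the factor $b$ is held fixed in the differentiation.

On $\{\rho>0\}$, the functions $b$, $f_H$ and $1/q$ have two continuous derivatives in $x$, bounded by $\Xi$. By (C4), $\psi_H$ extends by zero to a $C^2$ function on $\mathbb R^p$. Its derivatives in $x$ up to order two, and its derivative in $H$, are bounded by $C(1+|Y_j|)e^{-2\|x\|^2}$. By (S.2) and (S.12), the mean is at most
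$$C\|D\|(1+|Y_j|)(1+\|X_j\|)^2\prec\|D\|$$
in absolute value. This proves (S.13).

*Step 4: concentration.* The $j$th Doob martingale difference of $S$ has $L^s$ norm at most $2\|S-S^j\|_s$. Burkholder's (1973) inequality gives $\|S-ES\|_s\le C_s\sqrt n\max_j\|S-S^j\|_s$, and likewise for $\dot S$. Therefore
$$\mathcal E_n-E\mathcal E_n\prec\sqrt{R/n},\qquad\dot{\mathcal E}_n-E\dot{\mathcal E}_n\prec\sqrt{R/n}+N/\sqrt{nk}.$$

The admissible pairs $(H,D)$ form a bounded set of fixed dimension. Since $\|H^{-1}\|\le n^2$, both sides of these bounds have Lipschitz constants $\prec n^C$ on this set. The right sides are at least $1/n$. Apply Markov's inequality with a high moment on a net of polynomial size. With probability tending to one, the bounds then hold uniformly, up to a factor $n^\eta$ with $\eta=1/100$.

By (S.1), $\sqrt{R/n}\le n^{-10\eta}R$. If $\det H\le n^{-8\eta}$, then
$$N/\sqrt{nk}=(\det H)^{1/4}N/k\le n^{-2\eta}N/k.$$
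Otherwise $N\le\|D\|/\lambda_1\le2n^{8\eta}$, and $N/\sqrt{nk}\le2n^{8\eta}\sqrt{R/n}\le2n^{-2\eta}R$. The lemma follows. ∎

### S4. Metrics with few neighbors

**Lemma 6.** *For each $k_0\ge1$ there is $c>0$ such that $\inf\{\mathcal E_n(M):k(M)\le k_0\}\ge c$ with probability tending to one.*

*Proof.* Condition on the design. We may assume that $\max_i|f(X_i)|\le n^{1/100}$. The numbers $\log(W_{ij}/W_{il})$ are linear in $M$. Consider the hyperplanes on which one of them takes a value in $n^{-3}\mathbb Z\cap[-n,n]$. They cut the cone of metrics into $n^{O(1)}$ cells. On each cell, every weight $W_{ij}=1/\sum_l(W_{il}/W_{ij})$ varies by $O(n^{-3})$. It therefore suffices to treat one $M$ from each cell.

For fixed $M$, $n\mathcal E_n$ is a quadratic polynomial in the errors. We have $\|W\|_F^2\le n$, and (S.11) gives $\|W\|^2\le C\log n$. So the linear and quadratic coefficients have Euclidean norm $O(n^{0.52})$. For independent centered variables with bounded moments, the centered $L^s$ norm of such a polynomial is at most $C_s$ times this norm (Whittle, 1960). A union bound gives
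$$\sup_{M\succeq0}|\mathcal E_n-E(\mathcal E_n\mid X_1,\dots,X_n)|\to0\quad\text{in probability}. \tag{S.14}$$
The conditional mean is at least $\sigma_0^2Q(M)$, where $Q(M)=n^{-1}\sum_iw_i\sum_jW_{ij}^2$.

At the metric $tM$, we have $\sum_jW_{ij}^2=\exp\{\Lambda(2t)-2\Lambda(t)\}$, where $\Lambda(t)=\log\sum_{j\ne i}K_{tM}(X_j-X_i)$ is convex. Thus $Q(tM)$ is nondecreasing in $t\ge0$. Since $k(0)=n$, it suffices to bound $Q$ below on $\{k=k_0\}$.

Deleting observation $j$ changes row $i$ of $W$ by $2W_{ij}$ in $\ell_1$ norm. By (S.11), it changes $Q$ by $O(n^{-1}\log n)$. McDiarmid's (1989) inequality and a polynomial net give $Q-EQ\to0$ in probability, uniformly on $\{k=k_0\}$. Finally, given $X_i=x$, Jensen's inequality yields
$$E\sum_jW_{ij}^2\ge mE\frac{\ell_1^2}{(\ell_1+m)^2}\ge\frac1{\Xi k_0},$$
because $\ell_1\le\Xi n$ and $E\ell_1^2\ge n/(\Xi k_0)$. Hence $EQ\ge c/k_0$. ∎

### S5. Proofs of the main results

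**Proof of Theorem 1.** By Lemmas 2 and 5, $\mathcal E_n\asymp R$ uniformly on $\{k\ge k_0\}$, for a large constant $k_0$. This set contains $\{R\le1/k_0\}$. Lemma 6 gives the lower bound on its complement. ∎

**Proof of Corollary 1.** By Theorem 1, $R\le Ca_n^2$ on $\mathcal O_n(C_0)$. Thus $\lambda_r\le\beta\le Ca_n$ and $\det H\ge(nR)^{-2}\ge ca_n^r$. All eigenvalues of $H$ are at most one. It follows that $\lambda_i\asymp a_n$ for $i\le r$ and $\lambda_i\ge c$ for $i>r$. This proves parts 1 and 2, and (S.9) proves part 3.

Let $\mathcal I$ be the integral in part 4, and fix $H$ with $R\le Ca_n^2$. Lemmas 1 and 4 give $E\mathcal I\le CR$. Let $e(x)$ and $e^j(x)$ be the estimation errors with and without observation $j$. Deleting that observation changes $\mathcal I$ by at most
$$2\max_i|Y_i|\int w\rho\,W_j\,|e+e^j|\,dx .$$
Here $k$ is at least a positive power of $n$. So the bound $W_j\le2\ell_j/n+1\{T<1/2\}$, together with (S.12), gives $\int w^{1/2}\rho W_j\,dx\prec1/n$. The $L^s(\rho)$ norm of $w^{1/2}(e+e^j)$ is $\prec\sqrt R$ for each $s$. Hölder's inequality with $s$ large shows that the change is $\prec\sqrt R/n$. Step 4 of Lemma 5 now gives $\mathcal I-E\mathcal I=o_p(a_n^2)$, uniformly on $\{R\le Ca_n^2\}$. ∎

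**Proof of Theorem 2.** By Theorem 1, a small $c_0$ and a large $C_0$ make the hypothesis of (2.1) imply $C_2a_n^2\le R\le\delta$, with $\delta$ as small as we wish. Take $i\le j$ from Lemma 3 with $\varepsilon=1/4$. Choose the sign in $D_0=\pm d_{ij}E_{ij}$ so that $\partial_{D_0}\Phi\le-c_1R$.

If $i=j$, let $D=D_0$. Then $|D|_H=2$ and $\|PD\|\le2\beta$.

If $i<j$, the norm $|D_0|_H$ may be very large, so we also thicken the kernel. Let $D=D_0+\vartheta\beta u_iu_i^\top$, with a small constant $\vartheta\in(0,1)$. By (S.3) and (S.6),
$$\partial_D\Phi\le-c_1R+C\vartheta R-\frac{\vartheta\beta V}{2\lambda_i}.$$
Also $\|D\|\le2\beta$. Since $d_{ij}\le\sqrt{\lambda_j\beta}$,
$$|D|_H\le\sqrt{\beta/\lambda_i}+\beta/\lambda_i\le1+2\beta/\lambda_i.$$

In both cases, $D/2$ is tame and $\partial_D\Phi\le-c(R+|D|_H/k)$. For small $\delta$, Lemma 5 gives $\partial_D\mathcal E_n\le-cR/2$.

We next realize $D$ by a change of $A$. Let $\Pi_-$ project on the $u_l$ with $\lambda_l\le1/2$, and let $\Pi_+=I-\Pi_-$. Since $\lambda_i\le1/4$, we have $\Pi_+D\Pi_+=0$. For any $D$ with this property, put
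$$\dot M=-H^{-1}DH^{-1},\qquad\dot A=(I-\tfrac12\Pi_-)\dot M\Pi_-M^+A,$$
where $M^+$ is the pseudoinverse. Then $\dot AA^\top+A\dot A^\top=\dot M$, so
$$\langle\nabla_A\mathrm{CM}_n,\dot A\rangle=\partial_D\mathcal E_n. \tag{S.15}$$
Since $\|\Pi_-M^+A\|\le1$, we have $\|\dot A\|_F\le Cn^4$. By (S.1), the gradient has norm at least $cn^{-24/5}$. This proves (2.1).

For (2.2), let $M'$ be a competitor with $\mathcal E_n(M')\le\mathcal E_n(M)$, and put $H'=(I+M')^{-1}$. Both metrics lie in $\mathcal O_n(C_0)$. By Corollary 1 and its proof,
$$\|M\|\le C/a_n,\qquad\|MP^\perp\|\le C,\qquad\|PH\|\le Ca_n,$$
and the same holds for $M'$. Since $P^\perp(M-M')P^\perp=0$, the difference $D=H'-H=H'(M-M')H$ has $\|D\|\le Ca_n$. By (S.4), the continuity of $v$, and the convexity of $\|\cdot\|_w^2$ and of $(\det H)^{-1/2}$,
$$\Phi(H')\ge\Phi(H)+\partial_D\Phi(H)-o(a_n^2).$$

Let $D_+=\Pi_+D\Pi_+$. Then $\|PD_+\|\le Ca_n^2$ and $\operatorname{tr}(H^{-1}D_+)=O(a_n)$, so (S.6) gives $\partial_{D_+}\Phi=o(a_n^2)$. The matrix $D-D_+$ is a bounded multiple of a tame direction, and $|D-D_+|_H\le C$. Stationarity, (S.15) and Lemma 5 give $\partial_{D-D_+}\Phi=o(a_n^2)$.

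Thus $\Phi(H')\ge\Phi(H)-o(a_n^2)$, with a uniform deterministic remainder. Lemma 5 and the bound $\Phi\ge ca_n^2$ complete the proof. ∎

**Proof of Theorem 3.** By (2.3), $R(M^{(0)})\to0$. So $\mathcal E_n(M^{(0)})\le c_0$ with probability tending to one, and a method that does not increase the criterion stays below this level. We may take $c_0\le1$. The claims about stationary points and gradient flow follow from (2.1) and $\mathcal E_n\ge0$.

Below level $c_0$, we have $k\ge1$ and hence $\|A\|\le n$. With probability tending to one, all $\|X_i\|$ and $|Y_i|$ are at most $n^{1/100}$. Direct differentiation then bounds the gradient by $C(1+\|A\|)n^{0.04}$ and the Hessian by $C(1+\|A\|)^2n^{0.06}$. Every step size $s\le n^{-3}$ therefore passes the line search. Outside $\mathcal O_n(C_0)$, each step lowers the criterion by at least $n^{-13}/4$. This proves part 1.

For part 2, it suffices to find, outside $\mathcal O_n(C_0)$, a candidate that reduces $\mathcal E_n$ by a fixed factor. Take $i\le j$ from Lemma 3, and let $H'$ correspond to the candidate $(i,j,t)$. If $i=j$, the move replaces $\mu_i$ by $(1+t)^2\mu_i$. If $i<j$, only the block on $(u_i,u_j)$ changes, and in $H'$ it equals
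$$\frac1{1+\chi}\begin{pmatrix}\lambda_i+\chi&-t(1-\lambda_i)\lambda_j\\-t(1-\lambda_i)\lambda_j&\lambda_j\end{pmatrix},\qquad\chi=t^2(1-\lambda_i)\lambda_j .$$
In that case $\det H'=\det H/(1+\chi)$. In both cases,
$$H'=H+D_1+D_2,\qquad D_1=-t(1-\lambda_i)\lambda_jE_{ij},\qquad\log\frac{\det H'}{\det H}=\operatorname{tr}(H^{-1}D_1)+O(t^2).$$
Here $\|D_2\|\le Ct^2\lambda_j$, and $D_2$ is a multiple of $E_{ii}$ if $i=j$.

Fix a small $\vartheta>0$. Since $d_{ij}/\lambda_j\ge\beta\ge n^{-2}$, for large $n$ the grid contains a value $t$ of either sign with $\vartheta/2\le|t|\lambda_j/d_{ij}\le\vartheta$. With the appropriate sign, $\partial_{D_1}\Phi\le-c_1\vartheta R/4$. For $l=1,2$, we also have
$$\|PD_l\|\le C\vartheta^l\beta,\qquad\|D_l\|\le C\vartheta^l(\varepsilon+\beta).$$
By (S.3), (S.4) and the expansion of the determinant,
$$\Phi(H')\le\Phi(H)-\tfrac14c_1\vartheta R+C\vartheta R\{\vartheta+\varpi(C\vartheta)+\varepsilon+\beta\}.$$

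Recall that $c_1$ does not depend on $\varepsilon$. Choose $\vartheta$ and $\varepsilon$ small, and then $\delta$ small. We obtain $\Phi(H')\le(1-c_2)\Phi(H)$ for a constant $c_2>0$. Both metrics have $k\ge1/(2\delta)$. After decreasing $\delta$ again, Lemma 5 gives $\mathcal E_n(H')\le(1-c_2/2)\mathcal E_n(H)$. Hence $O(\log n)$ rounds bring $\mathcal E_n$ below $C_0a_n^2$. ∎

### S6. Proof of Proposition 1

Let $\xi_1,\xi_2$ be independent standard normal variables. Take
$$X=(\xi_1,\ \sin(\kappa\xi_1)+\xi_2),\qquad f(x)=\sin(\kappa x_1),\qquad w(x)=\exp(-\|x/t_0\|^4),$$
and let $\epsilon$ be an independent random sign. Conditions (C1)–(C4) hold for all $\kappa,t_0>0$. Put $u_\theta=(\cos\theta,\sin\theta)^\top$ and $\mathcal D_\kappa(\theta)=E\operatorname{Var}\{f(X)\mid u_\theta^\top X\}$.

As $\kappa\to\infty$, the pair $(\xi_1,\sin\kappa\xi_1)$ converges in law to $(\xi_1,\Upsilon)$, where $\Upsilon$ is the sine of an independent uniform angle. Fix $\theta$ with $\sin\theta\neq0$. Because of the Gaussian term $\xi_2\sin\theta$, the density of $u_\theta^\top X$ converges pointwise. So does its product with $E\{f(X)\mid u_\theta^\top X\}$. Since $|f|\le1$, Scheffé's lemma gives
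$$\mathcal D_\kappa(\theta)\to\mathcal D_\infty(\theta):=E\operatorname{Var}(\Upsilon\mid\Upsilon\sin\theta+\xi_1).$$
The function $\mathcal D_\infty$ is continuous. It equals $1/2$ when $\sin\theta=0$, and is smaller otherwise.

Choose $\gamma>0$ so that $\mathcal D_\infty(\theta)<1/2-3\gamma$ with probability greater than $1-\alpha/3$. Choose a small $\theta_0>0$ so that $\mathcal D_\infty>1/2-\gamma$ whenever $|\sin\theta|\le\sin\theta_0$. Then fix $\kappa$ so large that $\mathcal D_\kappa(\pm\theta_0)>1/2-\gamma$, and that
$$\mathcal G=\{\theta:|\sin\theta|>\sin\theta_0,\ \mathcal D_\kappa(\theta)<1/2-3\gamma\}$$
has probability greater than $1-\alpha/2$. Finally, fix $t_0$ so that $16E\{1-w(X)\}<\gamma$.

Let $\mathrm{CM}^1_n$ be the criterion with weight one. Since $|Y|\le2$, with probability tending to one,
$$\mathrm{CM}_n^1-\gamma\le\mathrm{CM}_n\le\mathrm{CM}_n^1\qquad\text{for all }M .$$

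Fix $\theta\in\mathcal G$. The starting smoother is a one-dimensional Nadaraya–Watson estimator with bandwidth $t_n^{-1/2}\to0$, and $nt_n^{-1/2}\to\infty$. The index has a continuous positive density and a continuous regression function. The estimator is therefore pointwise consistent, and it is bounded. Hence $\mathrm{CM}_n^1$ at the start converges in probability to $1+\mathcal D_\kappa(\theta)<3/2-3\gamma$.

The proof of (S.14) used only bounds on the weight, the regression function and the error moments. It therefore applies, with weight one, to the regression of $Y$ on $u_{\pm\theta_0}^\top X$. The conditional mean of the excess criterion in that regression is nonnegative. Thus
$$\inf_{t\ge0}\mathrm{CM}_n^1(t\,u_{\pm\theta_0}u_{\pm\theta_0}^\top)\ge1+\mathcal D_\kappa(\pm\theta_0)-o_p(1).$$
So $\mathrm{CM}_n\ge3/2-2\gamma-o_p(1)$ on the two lines $\mathbb Ru_{\pm\theta_0}$, which exceeds its starting value. A continuous path along which the criterion does not increase cannot meet these lines. Its angle with $\mathcal S$ therefore stays above $\theta_0$. Integrating over $\theta\in\mathcal G$ completes the proof. ∎
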